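# Maximal Entropic Asymmetry on Compact Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a random element of a compact metrizable group $G$. Its entropic asymmetry is the infimum of the entropies of independent, absolutely continuous $Y$ for which $YX$ is symmetric under inversion, and $X$ is symmetrization resistant if this infimum is its own entropy. We ask how large the asymmetry can be. On an infinite group we show that it is at least one bit below the entropy of Haar measure, and that every resistant density of finite entropy vanishes on at least half of the group. Both bounds are attained on every infinite connected abelian group. We compute the maximal asymmetry exactly for abelian groups that are infinite or of even order, and to within $0.45/|G|$ bits for groups of odd order. For arbitrary finite groups it is $\log|N|-O(\log\log|N|)$ as $|N|\to\infty$, where $N$ is the subgroup generated by the squares. Finally, for $k\ge9$ we construct a distribution on $S_k$ that is symmetrized from the right by one fair coin, but needs at least $\log(k!/6)$ bits from the left.

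**Keywords:** symmetrization; entropy; compact group; tournament.

**MSC:** 60B15, 94A17.

## 1 Introduction

Given a measure of asymmetry, one would like to know which objects are farthest from being symmetric, and how far. For Minkowski's measure on convex bodies the extremal objects are the simplices [13]. This paper takes up the same question for probability measures on a compact group.

The measure of asymmetry we use goes back to Kagan, Mallows, Shepp, Vanderbei and Vardi [3]. They proved that if $X$ is an asymmetric Bernoulli variable, $Y$ is independent of $X$, and $X+Y$ is symmetric, then $Y$ has at least the variance of $X$. Pal [12] found another proof. Madiman and Pollard [10] replaced variance by entropy and proved the corresponding inequality, and Li [6] treated exponential and geometric laws.

Madiman and Pollard also began the study of the problem on compact groups. They showed that a density bounded away from zero is not symmetrization resistant, determined the resistant distributions on $\mathbb Z_3$ and $\mathbb Z_4$, and proposed nonabelian groups for further study. As far as we know, the extremal question has not been considered.

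Throughout, $G$ is a compact metrizable group, possibly finite, with identity $e$ and Haar probability measure $m$. Densities are taken with respect to $m$, logarithms are to base 2, and
$$h(g)=-\int_G g\log g\,dm\in[-\infty,0].$$
We write $\check g(x)=g(x^{-1})$ and call $g$ *symmetric* if $\check g=g$.

**Definition 1.1.** For a probability measure $\mu$ on $G$, let $\operatorname{Sym}(\mu)$ be the set of densities $g$ such that $g*\mu$ is symmetric. Following [10], the *asymmetry* of $\mu$ is
$$A_h(\mu)=\inf\{h(g):g\in\operatorname{Sym}(\mu)\}.$$
A density $f$ is *resistant* if $A_h(f)=h(f)>-\infty$. The *maximal asymmetry* of $G$ is $a(G)=\sup_\mu A_h(\mu)$.

We exclude $h(f)=-\infty$ because the equality is then automatic. On a finite group the Shannon entropy is $H=h+\log|G|$, and we write $A_H=A_h+\log|G|$.

Two features of $G$ govern our bounds. One is the closed subgroup $N$ generated by the squares. The other is the number
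$$\beta=\beta(G)=\frac{1-\tau}{2}+\frac1{|G|},\qquad \tau=m\{x:x^2=e\},$$
where $1/|G|=0$ for infinite $G$. Our first result is an upper bound.

**Theorem 1.2.** *For every $G$ we have $a(G)\le\log\min\{\beta,m(N)\}$, and every resistant density $f$ satisfies $m\{f>0\}\le\beta$. In particular, if $G$ is infinite, then $a(G)\le-1$ and every resistant density vanishes on at least half of $G$.*

This strengthens the conclusion $\inf f=0$ of [10]. For finite groups it is a count of equations. For infinite groups we carry out the count at high frequencies, where we must also preserve exact symmetry and pointwise positivity. The next theorem shows that the constants are optimal.

**Theorem 1.3.**

1. *If $G$ is abelian, and is infinite or of even order, then $a(G)=-\log\max\{2,[G:N]\}$.*
2. *If $G$ is cyclic of even order, or is infinite abelian with $[G:N]\le2$, then the uniform density on some set of measure $\frac12$ is resistant.*
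3. *If $G$ is any group of odd order $n$, then it carries a resistant density of entropy $-1+\frac1n$, and $-1+\frac1n\le a(G)\le-1+\log(1+\frac1n)$.*

Connected compact abelian groups are divisible, so part 2 applies to all the infinite ones. On cyclic groups of even order we also find every maximizer (Proposition 4.4).

The constructions behind Theorem 1.3 use non-real characters, which a group such as $S_k$ does not have. We give two substitutes. The first is explicit.

**Theorem 1.4.** *Suppose that finite subgroups $K_1,K_2$ generate a dense subgroup of $G$, and let $u_1$ be the uniform probability measure on $K_1$. There is a continuous density $f$ such that $f*u_1=1$, while every $g\in\operatorname{Sym}(f)$ satisfies $g\le|K_1||K_2|$ almost everywhere. In particular, $a(G)\ge-\log(|K_1||K_2|)$.*

For $k\ge9$ this determines $a(S_k)$ to within $\log3$ bits. It also shows that the left and right symmetrizers distinguished in [10] can have very different costs (Corollary 5.1). The second substitute is random and applies to all finite groups.

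**Theorem 1.5.** *There are absolute constants $c,C>0$ such that every nontrivial finite group satisfies*
$$\log\min\Big\{|N|,\ \frac{c|G|}{\log^4|G|}\Big\}\ \le\ \sup_\mu A_H(\mu)\ \le\ \log|N|.$$
*In particular, $\sup_\mu A_H(\mu)\ge\log|N|-4\log\log|N|-C$ whenever $|N|\ge2$.*

Section 2 collects general observations and proves Theorem 1.2 for finite groups. Section 3 proves it for infinite groups. Theorem 1.3 is proved in Section 4, and Theorems 1.4 and 1.5 in Section 5. Section 6 records what remains open.

## 2 General observations

We use three elementary facts freely.

- Since $(g*f)^\vee=\check f*\check g$, we have $\check f\in\operatorname{Sym}(f)$. Also $h(\check f)=h(f)$.
- If $\phi$ is symmetric and central (invariant under conjugation), then $(\phi*z)^\vee=\phi*\check z$.
- A density bounded by $M$ has entropy at least $-\log M$.

Let $\mathcal Z(\mu)$ be the vector space of continuous real functions $\psi$ such that $\int\psi\,dm=0$ and $\psi*\mu$ is symmetric. If $g\in\operatorname{Sym}(\mu)$, $\psi\in\mathcal Z(\mu)$ and $|\psi|\le g$, then $g\pm\psi\in\operatorname{Sym}(\mu)$.

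**Lemma 2.1.** *Functions constant on cosets of $N$ are symmetric, and $a(G)\le\log m(N)$.*

*Proof.* The subgroup $N$ is normal and $x^{-1}N=xN$, which gives the first claim. Hence the uniform density on any open subgroup $N'\supseteq N$ symmetrizes every $\mu$, and its entropy is $\log m(N')$.

If $G/N$ is finite, take $N'=N$. Otherwise $G/N$ is an infinite compact abelian group whose characters take values in $\{\pm1\}$. Intersecting their kernels gives subgroups $N'$ of arbitrarily large finite index. ∎

**Lemma 2.2.** *Theorem 1.2 holds for finite $G$.*

*Proof.* The polytope $\operatorname{Sym}(\mu)$ is cut out of the nonnegative orthant by one normalization and one equation for each pair $\{x,x^{-1}\}$ with $x^2\ne e$. These are $\beta|G|$ equations, so each vertex has at most $\beta|G|$ nonzero coordinates, and therefore entropy at most $\log\beta$. Together with Lemma 2.1 this gives the bound on $a(G)$.

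By strict concavity, every minimizer of $h$ is a vertex. If $f$ is resistant, then $\check f$ is a minimizer for $\mu=f$. ∎

## 3 The upper bound in infinite compact groups

### 3.1 Lie groups

In this subsection $G$ is a compact Lie group of dimension $D\ge1$, not necessarily connected, with a bi-invariant Riemannian metric. Let $V_L$ be the real span of the eigenfunctions of $-\Delta$ with eigenvalue at most $L^2$, and let $d_L=\dim V_L$. The union of these spaces is dense in $C(G)$, and Weyl's law says that $d_L/L^D$ has a positive finite limit.

Translations and inversion are isometries, so they preserve $V_L$. In particular $V_L*\mu\subseteq V_L$, and every orthonormal basis $(e_j)$ of $V_L$ satisfies $\sum_j e_j^2\equiv d_L$. Let $d_L^-$ be the dimension of $\{w\in V_L:\check w=-w\}$.

**Lemma 3.1.** *The following hold.*

1. $V_LV_M\subseteq V_{L+M}$.
2. $\|\nabla w\|_\infty\le L\|w\|_\infty$ *for* $w\in V_L$.
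3. $\liminf_{L\to\infty}d_L^-/d_L\le\beta$.

*Proof.* The first two parts are standard. Write $\Delta=\sum X_i^2$ with orthonormal left-invariant vector fields $X_i$. These act skew-symmetrically on $V_L$, and $\sum\|X_iw\|_2^2\le L^2\|w\|_2^2$ there. By the triangle inequality, the operator $-\sum(X_i\otimes1+1\otimes X_i)^2$ on $V_L\otimes V_M$ has spectrum in $[0,(L+M)^2]$. Multiplication of functions intertwines it with $-\Delta$, which proves part 1.

For a unit vector $X$ in the Lie algebra, $t\mapsto w(x\exp tX)$ is a trigonometric sum with frequencies in $[-L,L]$. Bernstein's inequality gives part 2.

For part 3, let $Rw=\check w$, and let $p_t\ge0$ be the heat kernel with respect to $m$. Its diagonal is constant, equal to $\operatorname{tr}e^{t\Delta}$. Hence
$$\operatorname{tr}(Re^{t\Delta})=\int p_t(x^{-1},x)\,dm(x)\ \ge\ \tau\operatorname{tr}e^{t\Delta}.$$
The trace of $R-\tau$ on $V_L$ is $2(\beta d_L-d_L^-)$. Since $e^{-t\lambda^2}=\int_\lambda^\infty2tLe^{-tL^2}dL$, we obtain
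$$\int_0^\infty(\beta d_L-d_L^-)\,Le^{-tL^2}\,dL\ge0\qquad(t>0).$$
If part 3 failed, this integral would tend to $-\infty$ as $t\downarrow0$. ∎

The next lemma produces a bounded perturbation that is nearly supported in a given open set. Its size does not depend on the shape of the set or on the leakage allowed.

**Lemma 3.2.** *For each $\delta>0$ there is $\kappa=\kappa(G,\delta)>0$ with the following property. For every $\mu$, every open $U$ with $m(U)>\beta+\delta$, and every $\eta>0$, there is $\varphi\in\mathcal Z(\mu)$ such that*
$$|\varphi|\le1\text{ on }G,\qquad|\varphi|\le\eta\text{ off }U,\qquad\|\varphi\|_2^2\ge\kappa.$$

*Proof.* By Urysohn's lemma and uniform approximation, some $V_M$ contains a function $\theta$ with $0\le\theta\le1$, $\theta\le\eta$ off $U$, and $\int\theta^2dm>\beta+\delta$. By Lemma 3.1(3) and Weyl's law, we can choose $L$ as large as we like with
$$d^-_{L+M}+1\le(\beta+\delta/2)\,d_L.$$

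The quadratic form $w\mapsto\|\theta w\|_2^2$ on $V_L$ has eigenvalues in $[0,1]$ and trace $d_L\int\theta^2dm$. The eigenvalues below $\delta/4$ contribute at most $\delta d_L/4$ to the trace. So there is a subspace $W\subseteq V_L$ of dimension at least $(\beta+3\delta/4)d_L$ on which
$$\|\theta w\|_2^2\ge\tfrac\delta4\|w\|_2^2.\tag{3.1}$$
Since $(\theta w)*\mu\in V_{L+M}$, the condition $\theta w\in\mathcal Z(\mu)$ imposes at most $d^-_{L+M}+1$ linear equations. It therefore holds on a subspace $W'\subseteq W$ with $\dim W'\ge\delta d_L/4$.

We find a flat element of $W'$ by an extreme point argument familiar from Banach space theory. Let $\Lambda$ be a maximal $1/(2L)$-separated subset of $G$. Lemma 3.1(2) gives $\|w\|_\infty\le2\max_\Lambda|w|$ on $V_L$. Thus
$$\{w\in W':|w|\le\tfrac12\text{ on }\Lambda\}$$
is a bounded polytope. A vertex $w$ satisfies $\|w\|_\infty\le1$, and $|w|=\frac12$ at no fewer than $\dim W'$ points of $\Lambda$. The open balls of radius $1/(4L)$ about these points are disjoint, and $|w|\ge\frac14$ on them by Lemma 3.1(2). Hence, for large $L$,
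$$\|w\|_2^2\ge\frac{\delta}{64}\,d_L\,m(B_{1/(4L)})\ge c_G\,\delta,$$
where $c_G>0$ depends only on $G$ and its metric. By (3.1), $\varphi=\theta w$ works with $\kappa=c_G\delta^2/4$. ∎

### 3.2 Arbitrary infinite groups

Now let $G$ be any infinite compact metrizable group. A *trigonometric polynomial* is a finite linear combination of matrix coefficients of finite-dimensional continuous representations. The next proof adds oscillations until a constraint is nearly saturated, an idea borrowed from convex integration (see [1]).

**Lemma 3.3.** *Let $g$ be a strictly positive trigonometric polynomial and let $\delta>0$. For every $\mu$ there is $\psi\in\mathcal Z(\mu)$ with $|\psi|\le g$ and $m\{|\psi|<g/2\}\le\beta+\delta$.*

*Proof.* By the Peter–Weyl theorem, $g$ factors through a Lie quotient $\bar G$, which we may choose to have more than $1/\delta$ elements. Let $\bar\mu$ be the image of $\mu$. Elements of $\mathcal Z(\bar\mu)$ pull back to elements of $\mathcal Z(\mu)$. Also $\tau(\bar G)\ge\tau(G)$, so $\beta(\bar G)\le\beta(G)+1/|\bar G|$. We work on $\bar G$.

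If $\bar G$ is finite, then $\mathcal Z(\bar\mu)$ has codimension at most $\beta(\bar G)|\bar G|$. A vertex of $\{\psi\in\mathcal Z(\bar\mu):|\psi|\le g\}$ has $|\psi|=g$ outside at most that many points, as required.

Otherwise $\bar G$ has positive dimension. Put $s=\frac12\min g$ and $\kappa=\kappa(\bar G,\delta)$. Let $S$ be the supremum of $\|\psi\|_2^2$ over all $\psi\in\mathcal Z(\bar\mu)$ with $|\psi|<g$ everywhere, and choose such a $\psi$ with $\|\psi\|_2^2>S-s^2\kappa$.

Suppose that the open set $U=\{|\psi|<g/2\}$ has measure greater than $\beta(\bar G)+\delta$. Take $\varphi$ from Lemma 3.2, with $\eta$ so small that $s\eta<\min(g-|\psi|)$. Then $|\psi\pm s\varphi|<g$ both on and off $U$. By the parallelogram law, one of these two functions has squared norm at least $\|\psi\|_2^2+s^2\kappa>S$, a contradiction. ∎

For a density $g$, put
$$\rho(g)=\inf\Big\{\int_{G\setminus E}g\,dm:\ m(E)\le\beta\Big\}.$$

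**Proposition 3.4.** *Every $g\in\operatorname{Sym}(\mu)$ satisfies $A_h(\mu)\le h(g)-\rho(g)/8$.*

*Proof.* First let $g$ be a strictly positive trigonometric polynomial, and take $\psi$ from Lemma 3.3. For $|t|\le1$ we have $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$. With $t=\psi/g$ this gives
$$A_h(\mu)\le\frac{h(g+\psi)+h(g-\psi)}2\le h(g)-\frac18\int_{\{|\psi|\ge g/2\}}g\,dm.$$
Since $m$ has no atoms, the last integral is at least $\rho(g)-\delta\|g\|_\infty$. Now let $\delta\downarrow0$.

For general $g$, take an approximate identity $(\phi_j)$ of densities that are strictly positive, symmetric, central trigonometric polynomials. One is obtained from a continuous approximate identity by uniform approximation, followed by averaging over conjugation and inversion. Then $g_j=\phi_j*g$ is a strictly positive trigonometric polynomial in $\operatorname{Sym}(\mu)$, and $g_j\to g$ in $L^1$. Thus $\rho(g_j)\to\rho(g)$, and Fatou's lemma gives $\limsup h(g_j)\le h(g)$. The inequality passes to the limit. ∎

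*Proof of Theorem 1.2.* By Lemmas 2.1 and 2.2, only the claims involving $\beta$ for infinite $G$ remain. We may assume $A_h(\mu)>-\infty$. Choose $g_j\in\operatorname{Sym}(\mu)$ with $h(g_j)\to A_h(\mu)$. Proposition 3.4 forces $\rho(g_j)\to0$. So there are sets $E_j$ with $m(E_j)\le\beta$ and $q_j=\int_{E_j}g_j\,dm\to1$. Jensen's inequality on $E_j$ and on its complement gives
$$h(g_j)\le q_j\log\frac\beta{q_j}+(1-q_j)\log\frac1{1-q_j}\longrightarrow\log\beta.$$

If $f$ is resistant, Proposition 3.4 with $\mu=f$ and $g=\check f$ gives $\rho(\check f)=0$. For every $s>0$ we have $\rho(\check f)\ge s\,(m\{f>s\}-\beta)$. Hence $m\{f>0\}\le\beta$. ∎

## 4 Maximal asymmetry in abelian groups and groups of odd order

### 4.1 Abelian groups

Let $G$ be abelian and written additively, so that $N=2G$. Put $\hat f(\chi)=\int f\chi\,dm$. The real characters are exactly those that are trivial on $2G$.

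**Definition 4.1.** For $b\in G$, a density $f$ is a *$b$-tournament* if $f(x)+f(b-x)=2$ almost everywhere. It is *nondegenerate* if $\hat f(\chi)\ne0$ for every non-real character $\chi$.

The name comes from the case $b=0$: a set containing exactly one of $x$ and $-x$, for each $x\ne0$, defines a Cayley tournament.

**Lemma 4.2.** *Suppose that $[G:2G]<\infty$, and that $b\notin2G$ unless $2G=G$. If $f$ is a nondegenerate $b$-tournament, then every $g\in\operatorname{Sym}(f)$ satisfies $g\le\max\{2,[G:2G]\}$ almost everywhere.*

*Proof.* The function $F=f-1$ satisfies $F(b-x)=-F(x)$. Therefore
$$(g*F)(-x)=-\int g(-b-y)F(x-y)\,dm(y).$$
So $g*f$ is symmetric exactly when $w*F=0$, where $w(y)=g(y)+g(-b-y)$. By nondegeneracy, $\hat w$ is then supported on real characters, and $w$ is constant on cosets of $2G$.

If $2G=G$, this gives $g\le w=2$. Otherwise each coset $Q$ is disjoint from $-b-Q$. Hence $\int_Qw\,dm\le1$, and $g\le w\le[G:2G]$. ∎

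Li [6] uses a related pairing of $g(y)$ with $g(-y)$ for the exponential law on the line.

*Proof of Theorem 1.3(1).* The upper bound is Theorem 1.2, which also settles the case of infinite index. For finite index, choose $b\notin2G$ if possible, and $b=0$ otherwise. Pick one character $\chi$ from each of the countably many conjugate pairs of non-real characters. Choose $\zeta_\chi\in\mathbb C$ with $\zeta_\chi^2\chi(b)=1$, and weights $t_\chi>0$ with sum at most 1. Then
$$f=1+\sum_\chi t_\chi\operatorname{Im}(\zeta_\chi\chi)$$
is a nondegenerate $b$-tournament, and Lemma 4.2 gives the lower bound. ∎

*Proof of Theorem 1.3(2).* Choose $b$ as above and put $\sigma(x)=b-x$. Call $T$ a *transversal* if $T$ and $\sigma T$ partition $G$ up to a null set. It suffices to find a transversal with $\int_T\chi\,dm\ne0$ for every non-real $\chi$. Indeed, $f=2\cdot\mathbf 1_T$ then has entropy $-1$, and its symmetrizers are bounded by 2.

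For $G=\mathbb Z_n$ with $n$ even, take $b=1$ and
$$T=\{1\}\cup\{2,4,\dots,n-2\}.$$
This is a transversal, and $\sum_{x\in T}\chi(x)=\chi(1)-1\ne0$ for every non-real $\chi$.

Now let $G$ be infinite. The fixed set of $\sigma$ is null: it is empty if $b\notin2G$, and it is a subgroup of infinite index if $2G=G$. If $\iota:G\to\mathbb R$ is a Borel injection, then $\{x:\iota(x)<\iota(\sigma x)\}$ is a transversal. So the transversals form a nonempty complete metric space under the $L^1$ distance.

Fix a non-real $\chi$. The continuous function $\chi\circ\sigma-\chi$ is not identically zero and changes sign under $\sigma$. Every transversal $T$ therefore has subsets $E$ of arbitrarily small measure over which this function has nonzero integral. Replacing $E$ by $\sigma E$ gives another transversal and changes $\int_T\chi\,dm$. Hence the condition $\int_T\chi\,dm\ne0$ is open and dense, and Baire's theorem completes the proof. ∎

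**Example 4.3.** On $\mathbb R/\mathbb Z$, let $T=(0,\alpha)\cup(-\frac12,-\alpha)$ with $\alpha\in(0,\frac12)$ irrational. This is a transversal for $b=0$. For $j\ne0$, its $j$th Fourier coefficient is a nonzero multiple of $1+(-1)^j-2\cos2\pi j\alpha$, and so does not vanish. The uniform density on these two arcs is therefore resistant, and no probability measure on the circle has greater asymmetry.

### 4.2 Exact characterization of the maximizers in even cyclic groups

**Proposition 4.4.** *Let $n\ge4$ be even. A density $f$ on $\mathbb Z_n$ attains the maximal value $A_H(f)=\log(n/2)$ if and only if it is a nondegenerate $b$-tournament for some odd $b$.*

*Proof.* Sufficiency is Lemma 4.2. For necessity, note that $\operatorname{Sym}(f)$ is defined by $n/2$ equations: the normalization, and $\operatorname{Im}(\hat g(\chi)\hat f(\chi))=0$ for each conjugate pair of non-real characters. If $A_H(f)=\log(n/2)$, the count in Lemma 2.2 shows that every vertex is uniform on exactly $n/2$ points. It also shows that no equation is vacuous, so $f$ is nondegenerate.

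An edge of the polytope is supported on at most $n/2+1$ points, so its direction has the form $\mathbf 1_x-\mathbf 1_y$. The edge directions span $\mathcal Z(f)$, because the polytope contains the strictly positive density $1$. It follows that $\mathcal Z(f)$ consists of the functions with zero sum on each block of some partition of $\mathbb Z_n$. A vertex then takes the value $|B|$ at one point of each block $B$, so all blocks have size two.

Let $\chi(x)=e^{2\pi ix/n}$. For a block $\{x,y\}$, the number $(\chi(x)-\chi(y))\hat f(\chi)$ is real and nonzero. Dividing it by its conjugate gives
$$\chi(x+y)=-\overline{\hat f(\chi)}/\hat f(\chi).$$
Thus $x+y$ has the same value, say $-b$, for every block. The map $x\mapsto-b-x$ has no fixed point, so $b$ is odd. Finally, $\check f\in\operatorname{Sym}(f)$ has sum 2 on each block, which says that $f$ is a $b$-tournament. ∎

### 4.3 Groups of odd order

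*Proof of Theorem 1.3(3).* The upper bound is Theorem 1.2, since $\beta=(n+1)/(2n)$.

In a group of odd order, only the identity is conjugate to its inverse. We can therefore write $G=\{e\}\sqcup T\sqcup T^{-1}$ with $T$ a union of conjugacy classes. Put $F=\mathbf 1_T-\mathbf 1_{T^{-1}}$ and $f=1+F$. Since $F$ is central and $\check F=-F$, a density $g$ symmetrizes $f$ exactly when $F*(g+\check g)=0$.

We use the classical parity argument for tournament matrices. The matrix $(F(xy^{-1}))_{x,y}$ has zero diagonal and entries $\pm1$ elsewhere. A principal minor of order $n-1$ is congruent modulo 2 to $\det(J-I)=\pm(n-2)$, where $J$ is the all-ones matrix of that order. This number is odd, so convolution with $F$ annihilates only the constants. Hence
$$\operatorname{Sym}(f)=\{g\ge0:\ g+\check g=2\}.$$
Such a $g$ has $g(e)=1$, and each other pair $\{x,x^{-1}\}$ contributes at least $-2/n$ to $h(g)$. So $h(g)\ge-1+\frac1n=h(f)$. ∎

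For $n=3$ this is the distribution $(\frac13,\frac23,0)$, an endpoint of the resistant segments found in [10].

## 5 Maximal asymmetry in nonabelian groups

### 5.1 Groups generated by two finite subgroups

*Proof of Theorem 1.4.* Let $u_i$ be the uniform probability measure on $K_i$. Let $\phi=\sum_\pi t_\pi\operatorname{Re}\chi_\pi$, summed over the irreducible characters, with $t_\pi>0$ and $\sum t_\pi\dim\pi\le\frac12$. Then $\phi$ is continuous, symmetric and central, $|\phi|\le\frac12$, and convolution with $\phi$ is injective on $L^1$. Define
$$f=1+\phi*u_2*(\delta_e-u_1).$$
This is a continuous density, and $f*u_1=1$ because $u_1*u_1=u_1$.

Let $g\in\operatorname{Sym}(f)$ and put $z=g*u_2*(\delta_e-u_1)$. Since $g*f=1+\phi*z$ is symmetric, so is $z$. Reflecting the identity $z*u_1=0$ then gives $u_1*z=0$. In other words, the function
$$w=u_1*g*u_2$$
satisfies $w=w*u_1$. So $w$ is right-invariant under both $K_1$ and $K_2$. These generate a dense subgroup, and hence $w=1$ almost everywhere. Finally, $w(x)$ is the average of $g(k_1xk_2)$ over $K_1\times K_2$, so $g\le|K_1||K_2|\,w$. ∎

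**Corollary 5.1.** *For $k\ge9$,*
$$\log\frac{k!}6\le\sup_\mu A_H(\mu)\le\log\frac{k!}2\qquad\text{on }S_k.$$
*Moreover, there is a random permutation $X$ with both of the following properties.*

1. *Every independent $Y$ with $YX$ symmetric has $H(Y)\ge\log(k!/6)$.*
2. *Some independent $Y'$, uniform on two permutations, makes $XY'$ uniform on $S_k$.*

*Proof.* By Miller's theorem [11], $S_k$ is generated by an element of order 2 and an element of order 3 when $k\ge9$. Apply Theorem 1.4 with $|K_1|=2$ and $|K_2|=3$. The upper bound is Lemma 2.1, since squares are even permutations. ∎

**Example 5.2.** All but finitely many nonabelian finite simple groups are generated by an involution and an element of order 3 or 5 ([7, 8, 9]; see [2]). These groups satisfy $a(G)\ge-\log10$.

**Example 5.3.** Let $G$ be $O(2)$, or a dihedral group of order divisible by 4. Two suitable reflections generate a dense subgroup, and $\beta=\frac14$. Theorems 1.2 and 1.4 give $a(G)=-2$.

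### 5.2 Arbitrary finite groups

In this subsection $n=|G|\ge2$. Norms and convolutions use counting measure, distributions are identified with their mass functions, and $C$ denotes absolute constants. Let $\Pi$ be the orthogonal projection that averages over cosets of $N$.

We need two published results. In both, the signs $\xi_i$ are independent and uniform.

The first is due to Krahmer, Mendelson and Rauhut [5, Theorem 1.4 and (2.1)]. Let $\mathcal A=-\mathcal A$ be a bounded set of matrices, with radius $d_F$ in the Frobenius norm and radius $d_{\rm op}$ in the operator norm. Let $\mathcal N(r)$ be its covering number by operator-norm balls of radius $r$. Then
$$\mathbb E\sup_{M\in\mathcal A}\Big|\|M\xi\|_2^2-\|M\|_F^2\Big|\le C(d_FI+I^2),\qquad I=\int_0^{d_{\rm op}}\sqrt{\log\mathcal N(r)}\,dr.\tag{5.1}$$

The second is the matrix Khintchine inequality [14, Theorem 4.1.1]. For $n\times n$ matrices $P_1,\dots,P_j$ of operator norm at most 1,
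$$\mathbb E\Big\|\sum_i\xi_iP_i\Big\|_{\rm op}\le\sqrt{2j\ln(2n)}.\tag{5.2}$$

The following is an inequality of Kashin type [4]. Its covering argument follows the treatment of circulant matrices in [5]. The group structure enters through the Frobenius norm, and this is where $N$ appears.

**Lemma 5.4.** *There is an absolute constant $c_0>0$ such that, with $s=c_0n/\log^4n$, some $\xi:G\to\{\pm1\}$ has the following property. If $\Pi v=0$ and $v*\xi$ is symmetric, then $\|v\|_1\ge\sqrt s\,\|v\|_2$.*

*Proof.* We may assume $s\ge1$. For $v:G\to\mathbb R$, define a matrix $M_v$ by
$$M_v\xi=(2n)^{-1/2}\big(v*\xi-(v*\xi)^\vee\big).$$
Let $q$ be the law of $x^2$ for uniform $x\in G$. Then
$$\|M_v\|_F^2=\|v\|_2^2-\frac1n\sum_{x,y}v(xy^{-1})v(x^{-1}y^{-1})=\|v\|_2^2-\langle v,q*v\rangle.$$
The central measure $q$ acts in an irreducible representation $\pi$ by the scalar $\nu_\pi/\dim\pi$, where $\nu_\pi\in\{0,\pm1\}$ is the Frobenius–Schur indicator. If $\pi$ is nontrivial on $N$, then either $\dim\pi\ge2$, or $\pi$ is a non-real character and $\nu_\pi=0$. Consequently
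$$\tfrac12\|v\|_2^2\le\|M_v\|_F^2\le\tfrac32\|v\|_2^2\qquad\text{whenever }\Pi v=0.\tag{5.3}$$

We apply (5.1) to $\mathcal A=\{M_v:v\in B\}$, where
$$B=\{v:\ \Pi v=0,\ \|v\|_2\le1,\ \|v\|_1\le\sqrt s\}.$$
Let $\|v\|_*$ be the operator norm of left convolution by $v$. Then $\|v\|_*\le\|v\|_1$ and $\|M_v\|_{\rm op}\le\sqrt{2/n}\,\|v\|_*$.

We cover $B$ by Maurey's empirical method. Each $v\in B$ equals $\sqrt s\,\mathbb EZ$ for some random $Z$ with values in $\{0\}\cup\{\pm\delta_x:x\in G\}$. For independent copies $Z_1,\dots,Z_j$, the usual symmetrization inequality and (5.2) give
$$\mathbb E\Big\|v-\frac{\sqrt s}j\sum_iZ_i\Big\|_*\le2\sqrt{2s\ln(2n)/j}.$$
There are at most $(2n+1)^j$ possible averages. Combining this with the volumetric bound, the logarithm of the covering number of $B$ in $\|\cdot\|_*$ at radius $r\le\sqrt s$ is at most
$$C\min\Big\{\frac{s\log^2n}{r^2},\ n\log\Big(1+\frac{2\sqrt s}r\Big)\Big\}.$$
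Use the second bound for $r\le\sqrt{s/n}$ and the first for larger $r$. Integrating the square root and multiplying by $\sqrt{2/n}$ gives
$$I\le C\sqrt{s/n}\,\log^2n=C\sqrt{c_0}.$$

For small $c_0$ the right side of (5.1) is less than $\frac12$. Fix $\xi$ for which the supremum is less than $\frac12$. By (5.3), $M_v\xi\ne0$ for every $v\in B$ with $\|v\|_2=1$. The claim follows by homogeneity. ∎

*Proof of Theorem 1.5.* The upper bound is Lemma 2.1. Take $\xi$ and $s$ from Lemma 5.4. Replacing $\xi$ by $-\xi$ if necessary, we may let $\mu$ be uniform on the nonempty set $\{\xi=1\}$. Thus $\mu$ is proportional to $1+\xi$.

Let $g$ symmetrize $\mu$, so that $g*\xi$ is symmetric, and put $v=g-\Pi g$. The function $(\Pi g)*\xi$ is constant on cosets of $N$, and hence symmetric. So $v*\xi$ is symmetric, and
$$\sqrt s\,\|v\|_2\le\|v\|_1.\tag{5.4}$$
Let $1-\varepsilon$ be the largest mass that $g$ gives to a coset of $N$. Then
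$$\|\Pi g\|_2^2\le\frac{1-\varepsilon}{|N|},\qquad\|v\|_1\le\sqrt{|N|}\,\|v\|_2+2\varepsilon,$$
where the second bound uses Cauchy–Schwarz on that coset.

If $s\ge9|N|$, then (5.4) gives $\|v\|_2\le\varepsilon/\sqrt{|N|}$, and so
$$\|g\|_2^2=\|\Pi g\|_2^2+\|v\|_2^2\le\frac{1-\varepsilon+\varepsilon^2}{|N|}\le\frac1{|N|}.$$
If $s<9|N|$, then (5.4) and $\|v\|_1\le2$ give $\|g\|_2^2\le1/|N|+4/s\le13/s$. Since $H(g)\ge-\log\|g\|_2^2$, the lower bound follows with $c=c_0/13$.

For the last assertion we may assume $cn/\log^4n<|N|$. Then $\log n\le C\log|N|$. Since also $n\ge|N|$, we get $\log(cn/\log^4n)\ge\log|N|-4\log\log|N|-C$. ∎

## 6 Remarks

Large asymmetry need not come with resistant distributions. On a finite dihedral group $a(G)\ge-2$ by Theorem 1.4, yet only point masses are resistant. To see this, split $f=f_0+f_1$ into its parts on rotations and on reflections. Every function supported on reflections is symmetric, so $\check f_0*f$ and $\check f_1*f$ are both symmetric. If both parts are nonzero, then $\check f$ is not a vertex of $\operatorname{Sym}(f)$. If one part vanishes, then a point mass symmetrizes $f$. In particular, the nonconstant resistant random variables in $\mathbb Z_3$ cease to be resistant in $S_3$.

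Three questions are not settled here. We do not know whether the error $O(\log\log|N|)$ in Theorem 1.5 can be replaced by an absolute constant, as it can for abelian groups, groups of odd order, symmetric groups and finite simple groups. We do not know whether the lower bound in Theorem 1.3(3) is always the exact value; the gap is less than $0.45/n$. Finally, we do not know whether $S_k$ carries a *resistant* distribution whose entropy is within a bounded distance of $\log k!$.
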